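\documentclass[aps,pre,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Exact renormalization flow for signal detection in nearly continuous spectra with Haar eigenvectors: the critical dimensions $8/3$ and $4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Field theoretical approaches to signal detection attach a $\phi^4$ theory to a covariance matrix and coarse-grain it along the principal components. Their working rule is that the eigenvalue density fixes the relevance of the interaction, with critical spectral dimension $4$. We study the theory with a site-local interaction and Haar eigenvectors, without truncation, in the limit of many variables and for spectral dimension $D>2$. At any coupling, as long as the $\mathbb Z_2$ symmetry is unbroken, we prove that coarse-graining acts on the one-site law as the Ornstein--Uhlenbeck semigroup. The critical dimension for the non-Gaussian part of the law turns out to be $8/3$. For $D<8/3$, pure noise breaks the symmetry at positive mass, at every coupling. For $D\ge 8/3$ and weak coupling, the symmetric phase reaches the massless point, where the entropy deficit per retained mode scales as $k^{3D-8}$. It thus vanishes in the infrared for Gaussian Wishart noise, which has $D=3$. In the same regime, a binary pattern placed at the spectral edge, with no change of eigenvalues, breaks the symmetry at the massless point if and only if $D\le4$. Finally, for Gaussian samples whose population covariance has Haar eigenvectors and finitely many distinct eigenvalues, each of extensive multiplicity, we obtain the exact phase boundary at weak coupling. In units of the largest eigenvalue, pure noise has strictly the largest symmetric phase.

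\medskip\noindent
\textbf{Key words:} Renormalization group, principal component analysis, signal detection, symmetry breaking, random matrices.
\end{abstract}

\maketitle

\section{Introduction}

The renormalization group (RG) describes how a probability law changes when its fine degrees of freedom are averaged out. Principal component analysis (PCA) orders the degrees of freedom of a dataset by their variance. If the covariance spectrum is nearly continuous, no gap indicates where to cut, and it is natural to follow the law of the retained components as the cut moves.

Bradde and Bialek \cite{BB} turned this remark into an RG scheme. They considered a quartic field theory with an arbitrary kinetic matrix, defined a dimension $D$ from the density of its small eigenvalues, and argued that the interaction is relevant for $D<4$. Lahoche, Ousmane Samary and Tamaazousti \cite{LST} built a detection method on this basis. Marchenko--Pastur (MP) noise has $D=3$, and in the local potential approximation they found a flow resembling that of the three-dimensional $\phi^4$ theory. They observed numerically that a signal shrinks the symmetric phase, and asked whether symmetry breaking gives an objective detection criterion with an intrinsic threshold. The programme has since been developed in \cite{LST2,FLS,DFT}.

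These conclusions rest on truncations and on an assumption about the vertex. In \cite{BB} the field is taken to vary slowly with its index. In \cite{LST} the local vertex is replaced by a momentum-conserving one, expected to lie in the same universality class. Both steps are modelled on Fourier modes, whereas the eigenvectors of Gaussian noise are Haar distributed.

We keep the original local vertex and the Haar eigenvectors, and let the number of variables tend to infinity. For continuous spectra with $D>2$ we prove the following.
\begin{itemize}
\item At every coupling, in the symmetric phase, the flow of the one-site law is exactly the Ornstein--Uhlenbeck semigroup (Theorem \ref{flow}).
\item One explicit running coupling decides, up to numerical constants, whether the symmetry is broken at weak bare coupling (Theorem \ref{count}). It is marginal at $D=8/3$, and irrelevant for MP noise (Theorem \ref{dim}).
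\item Dimension $4$ governs the response to structure. For $D\ge8/3$ and weak coupling, a binary pattern that leaves all eigenvalues unchanged breaks the symmetry at the massless point exactly when $D\le4$ (Theorem \ref{pattern}).
\item For Gaussian samples with a Haar-oriented signal of extensive rank and finitely many strengths, the shrinking observed in \cite{LST} always occurs, at weak coupling and in units of the top eigenvalue. A threshold appears only when the relative rank tends to zero, and it is then the Baik--Ben Arous--P\'ech\'e (BBP) threshold \cite{BBP} (Theorem \ref{wishart}).
\end{itemize}

A heuristic count, not used in the proofs, explains the value $8/3$. There are $Nk^D$ modes below the scale $k$. If $C^{(k)}$ is their propagator, the Wick-ordered interaction has variance of order $g^2\sum_{ij}(C^{(k)}_{ij})^4$. On a lattice, each row of $C^{(k)}$ has $k^{-D}$ entries of size $k^{D-2}$, which gives $g^2k^{2D-8}$ per mode. With Haar eigenvectors only the diagonal contributes, which gives $g^2k^{3D-8}$.

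The model is a soft-spin relative of the orthogonally invariant spin glasses of \cite{MPR}, and our gap equation is of the adaptive TAP type \cite{OW}. For Ising spins, the replica analysis of \cite{CDL} classifies the transitions by the spectral edge, with a dividing line at $D=2$ in our notation. Al-Hiyasat \cite{AH} recently studied randomly coupled fields, with spherical and component-wise quartic interactions, by the methods of theoretical physics, and related their exponents to the spectral edge. This is the work closest to our setting, and we claim no priority for perturbative counts such as the one above. Rigorous Ising free energies were obtained at high temperature in \cite{BS,FW,FMWW}, and an all-temperature formula appears in the preprint \cite{OAI}. As in \cite{BS,FW}, we use a second moment method. Here it has to reach the massless point, and it has to control the law of the coarse-grained field.

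Section \ref{sec2} defines the model. Section \ref{sec3} states and proves the results, and Section \ref{sec4} lists what remains open. The entropy computation is in the Appendix.

\section{The field theory and its coarse-graining}\label{sec2}

\subsection{The model}

Let $0=x_1\le\dots\le x_N\le L$ be squared momenta, with $L$ fixed. We assume throughout that their empirical law converges weakly to a measure $\rho$ such that
\begin{equation}\label{ass}
\rho\text{ has no atoms},\qquad 0\in\operatorname{supp}\rho,\qquad v_c:=\int\frac{\rho(dx)}{x}<\infty .
\end{equation}
Put $n(k)=\rho([0,k^2])$. We say that $\rho$ has \emph{dimension} $D$ if $n(k)\asymp k^D$ as $k\to0$, where $\asymp$ denotes two-sided bounds up to positive constants. By \eqref{ass}, necessarily $D>2$.

The \emph{noise kernel} is $K=O\operatorname{diag}(x_\mu)O^T$, with $O$ Haar distributed on $SO(N)$. For $g>0$ and $r\in\R$, the field $\phi\in\R^N$ has density $e^{-S}/Z$, where
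\begin{equation}\label{action}
S[\phi]=\frac12\phi\cdot K\phi+\sum_iU(\phi_i),\qquad U(y)=\frac r2y^2+\frac g{4!}y^4 .
\end{equation}
This is the site-local model of \cite{BB,LST}. Its principal components are $\psi=O^T\phi$. Brackets denote Gibbs averages and $\E$ all other expectations. Convergence in probability refers to the joint law of $(O,\phi)$, and ``w.h.p.'' means with probability tending to one.

Let $R=\phi\cdot\phi'/N$ be the overlap of two independent Gibbs samples, and let $\Sigma=\langle\phi\phi^T\rangle$. Then $\langle R^2\rangle=N^{-2}\Tr\Sigma^2$.

\begin{definition}
The theory is \emph{symmetric} if $\E\langle R^2\rangle\to0$, and \emph{broken} if $\liminf_N\E\langle R^2\rangle>0$.
\end{definition}

We shall see that $\Tr\Sigma=O(N)$. Breaking thus means that $\Sigma$ has an eigenvalue of order $N$ with probability bounded below, that is, long-range order in some direction.

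We also use a kernel carrying a signal. Fix $e\in\{\pm N^{-1/2}\}^N$. The \emph{pattern kernel} $K_e$ has the same eigenvalues as $K$, its first eigenvector is $e$, and its other eigenvectors form a Haar basis of $e^\perp$. By flipping coordinates we may take $e=\mathbf 1/\sqrt N$.

The two kernels can be coupled. Let $u$ be the first column of $O$, with its sign chosen so that $u\cdot e\le0$, and let $Q$ be the reflection exchanging $u$ and $e$. Conditionally on $u$, the matrix $K_e=QKQ$ has the required law. Hence $K_e$ is independent of $u$, and
\begin{equation}\label{couple}
|\xi\cdot K_e\xi-\xi\cdot K\xi|\le4L|\xi|\,(|u\cdot\xi|+|e\cdot\xi|),\qquad \xi\in\R^N .
\end{equation}

\subsection{The one-site problem}

For each $v>0$ there is a unique $b(v)$ such that $\nu_v(dy)\propto e^{-by^2/2-gy^4/24}dy$ has variance $v$. Let $\sqrt v\,X$ have law $\nu_v$. Let $G$ be an independent standard normal variable, with law $\gamma$, and let $f$ be the density of $X$ with respect to $\gamma$. Define
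\[
\sigma(v)=b(v)-\frac1v,\qquad \kappa=\E X^4-3,\qquad \chi^2=\int(f-1)^2d\gamma,\qquad \epsilon=gv^2,\qquad \bar\epsilon=\epsilon e^{\epsilon/4},
\]
as well as $\Upsilon(t,s)=\E f(t+\sqrt s\,G)$ and $H_4(y)=y^4-6y^2+3$.

\begin{lemma}\label{site}
(i) We have $-2<\kappa<0$ and $\sigma'<0$.

(ii) We have $f(y)\le e^{\epsilon/4}\exp[-\frac{\epsilon}{24}(y^2-3-\kappa)^2]$ and $\kappa^2\le24\chi^2\le\bar\epsilon^2$.

(iii) For $\epsilon\le1$, $|f-1+\frac\epsilon{24}H_4|\le C\epsilon^2(1+y^8)$. In particular $\kappa=-\epsilon+O(\epsilon^2)$.

(iv) If $t=0$ or $s\ge1$, then $\Upsilon(t,s)<1$, except at $(t,s)=(0,1)$.
\end{lemma}

\begin{proof}
Integration by parts gives $bv+\frac\epsilon6(3+\kappa)=1$. Hence $f=c_0\exp[-\frac\epsilon{24}(y^2-3-\kappa)^2]$, and $\{f\ge1\}$ has the form $\{z_1\le y^2\le z_2\}$. The function $f-1$ is orthogonal to $1$ and $y^2$ in $L^2(\gamma)$. This forces $z_1>0$, since otherwise $(f-1)(z_2-y^2)$ would be nonnegative with zero integral. So $\Upsilon(0,0)=f(0)<1$.

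If $\Psi$ is strictly convex, subtracting its chord through $z_1,z_2$ shows that $\E\Psi(X^2)<\E\Psi(G^2)$. Therefore $\kappa<0$, and for $s\ne0,1$ and $t\neq0$,
\[
\Upsilon(0,s)=s^{-1/2}\E e^{(1-1/s)X^2/2}<1,\qquad \Upsilon(t,1)=e^{-t^2/2}\E\cosh(tX)<1 .
\]
A further Gaussian convolution completes (iv). Also $2+\kappa=\operatorname{Var}X^2>0$ and $dv/db=-v^2(2+\kappa)/2$, so $\sigma'=\kappa/(v^2(2+\kappa))<0$.

Since $\E(G^2-3-\kappa)^2\le6$, Jensen's inequality gives $c_0\le e^{\epsilon/4}$. Bessel's inequality for $H_4$ and the bound $(f-1)/\ln f\le\max(1,f)$ give
\[
\frac{\kappa^2}{24}\le\chi^2\le e^{\epsilon/4}\int(f-1)\ln f\,d\gamma=\frac{\bar\epsilon|\kappa|}{24}.
\]
This proves (ii). Item (iii) follows by expanding the exponential, because $\kappa=O(\epsilon)$ and $(y^2-3)^2=H_4+6$.
\end{proof}

\subsection{Mass and running coupling}

Put $r_c=\sigma(v_c)$. Since $\sigma$ decreases, for each $r\ge r_c$ the gap equation
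\begin{equation}\label{gap}
v=\int\frac{\rho(dx)}{x+m^2},\qquad r=m^2+\sigma(v)
\end{equation}
has a unique solution with $m\ge0$. The mass $m$ increases continuously with $r$ and vanishes at $r_c$. Unless stated otherwise, one-site quantities are evaluated at this $v$.

Coarse-graining replaces $\phi$ by $\Pi_k\phi$, where $\Pi_k$ projects on the modes with $x_\mu\le k^2$. Define
\begin{equation}\label{w}
q(k)=\frac1v\int_0^{k^2}\frac{\rho(dx)}{x+m^2},\qquad w(k)=\frac{q(k)^2}{\sqrt{n(k)}},\qquad w_*=\sup_{k>0}w(k).
\end{equation}
Thus $n$ is the fraction of modes retained, and $q$ will be the fraction of variance retained. The running coupling is $|\kappa|w(k)$.

\section{RG, from the exact flow to signal detection}\label{sec3}

\subsection{Solving the flow in the symmetric phase}

\begin{theorem}\label{flow}
Consider the noise kernel under \eqref{ass}, with any $g>0$ and $r\in\R$. Suppose that $\E\langle R^2\rangle\to0$ along a sequence of values of $N$. Then $r\ge r_c$, and the following hold, with weak convergence in probability along this sequence.

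(i) The measure $\tau_\psi:=N^{-1}\sum_\mu\psi_\mu^2\delta_{x_\mu}$ converges to $\rho(dx)/(x+m^2)$.

(ii) For every $k>0$, with $q=q(k)$, the empirical law of the coordinates of $\Pi_k\phi/\sqrt{vq}$ converges to the law of
\begin{equation}\label{OU}
\boxed{X_q=\sqrt q\,X+\sqrt{1-q}\,G .}
\end{equation}

(iii) We have $|\kappa|w_*\le28$.
\end{theorem}

By (i), the interaction changes the mean variance in each momentum shell only through a shift of the mass, as postulated in \cite{LST}. By (ii), the flow is the Ornstein--Uhlenbeck semigroup at time $-\frac12\ln q(k)$, and the limit law has excess kurtosis $\kappa q(k)^2$.

Item (iii) holds because a small random subspace contains no vector with very negative kurtosis. Bounds of this kind are known in projection pursuit \cite{MZ}. We prove the one we need.

\begin{lemma}\label{subspace}
Let $V\subset\R^N$ be a uniformly random subspace with $\dim V/N\to n>0$. Let $y\in V$ be random vectors with $|y|^2=N$, whose empirical laws converge weakly in probability to the law of $Y$. Then $\E Y^4\ge3-28\sqrt n$.
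\end{lemma}

\begin{proof}
Realize $V$ as the range of an $N\times\dim V$ standard Gaussian matrix $W$. Let $\Psi^*(z)=3(|z|/4)^{4/3}$ and $\Psi_T(t)=\max_{|z|\le T}(zt-\Psi^*(z))$. This function is even, convex and Lipschitz, it increases to $t^4$ as $T\to\infty$, and $|\Psi_T'(t)|\le4|t|^3$. Gordon's min-max inequality \cite{Gordon} gives, for independent standard Gaussian vectors $\mathbf G,\mathbf G'$ and every $s$,
\[
\mathbb P\Big(\min_{|h|=1}\sum_i\Psi_T((Wh)_i)<s\Big)\le2\,\mathbb P\Big(\min_{|h|=1}\max_{\|z\|_\infty\le T}\Big[z\cdot\mathbf G+|z|\,h\cdot\mathbf G'-\sum_i\Psi^*(z_i)\Big]\le s\Big).
\]
Choose $z_i=\Psi_T'(\mathbf G_i)$. Since $\E(4G^3)^2=240<16^2$, the minimum on the left is w.h.p.\ at least $N(\E\Psi_T(G)-16\sqrt n)$.

Now $y=\sqrt N\,Wh/|Wh|$ for some unit vector $h$, and $|Wh|/\sqrt N\le1+\sqrt n+o(1)$. The constraint $|y|^2=N$ makes Lipschitz functions uniformly integrable. Letting $N$ and then $T$ tend to infinity, we get $(1+\sqrt n)^4\E Y^4\ge3-16\sqrt n$. We conclude with $1-4\sqrt n\le(1+\sqrt n)^{-4}\le1$.
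\end{proof}

\begin{proof}[Proof of Theorem \ref{flow}]
\emph{Step 1: Schwinger--Dyson equations.} For a vector field $Y$, integration by parts shows that $\operatorname{div}Y-Y\cdot\nabla S$ has Gibbs mean zero and second moment $\langle\Tr(\nabla Y)^2+Y\cdot\nabla^2S\,Y\rangle$. The first identity with $Y_i=\phi_i^3$, together with H\"older's inequality, gives
\begin{equation}\label{six}
\Big\langle\sum_i\phi_i^6\Big\rangle\le CN
\end{equation}
uniformly over kernels of bounded norm.

Next take $Y_i=h(\phi_i)$ with $h\in C_c^\infty(\R)$, or $Y=A(K)\phi$ with $A$ continuous. The second moment is $O(N^{4/3})$, because $|\phi|^2\max_i\phi_i^2\le N^{2/3}(\sum_i\phi_i^6)^{2/3}$. Writing $\hat\nu_N$ for the empirical law of the $\phi_i$, we obtain in probability
\begin{align}
\int(h'-hU')\,d\hat\nu_N-N^{-1}h(\phi)\cdot K\phi&\to0,\label{SD1}\\
\int A\,d\rho-\int xA\,d\tau_\psi-N^{-1}U'(\phi)\cdot A(K)\phi&\to0.\label{SD2}
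\end{align}

\emph{Step 2: the eigenvectors are almost uniform given $(\phi,\psi)$.} The action depends only on the pair $(\phi,\psi)$. Given this pair, $O$ therefore has density proportional to $1/Z(O)$ with respect to the uniform law on $\{O:O\psi=\phi\}$, a coset of $SO(N-1)$. In the Hilbert--Schmidt metric, this uniform law satisfies a logarithmic Sobolev inequality with constant $C/N$ \cite{Meckes}.

For antisymmetric $B$, the derivative of $\ln Z(e^{tB}O)$ at $t=0$ is $-\frac12\Tr([B,K]\Sigma)$. Hence $|\nabla\ln Z|^2\le L^2N^2\langle R^2\rangle$. The mean relative entropy of the conditional law of $O$ is thus at most $CN\E\langle R^2\rangle=o(N)$. By the entropy inequality, an event of probability at most $e^{-cN}$ on every coset has probability $o(1)$ under the true law.

For bounded $A$, put $\bar A=\int A\,d\tau_\psi/\int d\tau_\psi$. Under the uniform law on a coset,
\begin{equation}\label{regress}
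A(K)\phi=\bar A\,\phi+\big(\overline{A^2}-\bar A^2\big)^{1/2}|\phi|\,\zeta ,
\end{equation}
with $\zeta$ uniform on the unit sphere of $\phi^\perp$. For $Y$ determined by $\phi$ and $\delta>0$, we have $|Y\cdot\zeta|\le\delta|Y|$ outside an exponentially rare event. In view of \eqref{six}, we may therefore replace $K\phi$ by $\bar x\phi$ in \eqref{SD1}, and $A(K)\phi$ by $\bar A\phi$ in \eqref{SD2}.

Outside an exponentially rare event, $\sqrt N\zeta$ is also within $\delta\sqrt N$ of a standard Gaussian vector independent of $\phi$. By Hoeffding's inequality and the same transfer, the empirical law of $(\phi_i,\sqrt N\zeta_i)$ is asymptotic to $\hat\nu_N\otimes\gamma$ on bounded Lipschitz test functions.

\emph{Step 3: identification of the limit.} By \eqref{six}, the pair $(\hat\nu_N,\tau_\psi)$ is tight, even if convergence of the first four moments of $\hat\nu_N$ is required. Let $(\hat\nu,\tau)$ be a limit in law, and set $v=\int y^2d\hat\nu=\int d\tau$. Equation \eqref{SD2} with $A=1$ gives
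\begin{equation}\label{virial}
1=\int x\,d\tau+\int yU'\,d\hat\nu ,
\end{equation}
so $v>0$. Put $\bar x=v^{-1}\int x\,d\tau$ and $\mathsf m=v^{-1}\int yU'd\hat\nu$. The two equations become
\[
\int\big(h'-h\,(U'+\bar xy)\big)d\hat\nu=0,\qquad \rho=(x+\mathsf m)\,\tau .
\]
The first means that $\hat\nu=\nu_v$ and $b(v)=r+\bar x$. With \eqref{virial} this gives $r=\mathsf m+\sigma(v)$. The second forces $\mathsf m\ge0$, because $0\in\operatorname{supp}\rho$.

If $\mathsf m>0$, we obtain \eqref{gap} with $m^2=\mathsf m$, and $r>r_c$. If $\mathsf m=0$, then $\tau=\rho/x+(v-v_c)\delta_0$ with $v\ge v_c$, and $r=\sigma(v)\le r_c$. In either case $r$ determines the limit, so the convergence holds in probability. Taking $A=1_{[0,k^2]}$ in \eqref{regress} gives \eqref{OU}, with $q=\tau([0,k^2])/v$.

\emph{Step 4: the kurtosis constraint.} Since $\E X_q^4=3+\kappa q^2$, Lemma \ref{subspace} applied to the range of $\Pi_k$ gives $|\kappa|q^2\le28\sqrt{n(k)}$ for every $k$. If $r<r_c$, then $q\ge1-v_c/v>0$ while $n(k)\to0$, a contradiction. So $r\ge r_c$, and (i)--(iii) follow.
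\end{proof}

\subsection{Scaling and dimension}

\begin{theorem}\label{count}
Consider the noise kernel under \eqref{ass}, with any $g>0$. The theory is broken for $r<r_c$. For $r\ge r_c$,
\[
\bar\epsilon\,w_*\le2\ \Longrightarrow\ \text{symmetric},\qquad\qquad |\kappa|\,w_*>28\ \Longrightarrow\ \text{broken}.
\]
\end{theorem}

At weak coupling $\bar\epsilon/|\kappa|\to1$, so the two conditions involve the same quantity. The statements on breaking follow from Theorem \ref{flow}. For the remaining implication we need some moment estimates, which we give in a form that also covers magnetized states.

\subsubsection{Moment estimates}

Let $m\ge0$, $v=\int\rho(dx)/(x+m^2)$ and $a(x)=v(x+m^2)$, so that $\int d\rho/a=1$. Call $f$ \emph{admissible} if $\ln f$ is a quartic polynomial with negative leading coefficient, and $f\gamma$ is a probability law with mean $0$ and variance $1$. Put $F(\xi)=\prod_if(\xi_i)$ and $Z_0=\exp(\frac N2\int\ln(2\pi/a)\,d\rho)$, and define the measures
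\[
\omega(d\psi)=Z_0^{-1}e^{-\frac12\sum_\mu a(x_\mu)\psi_\mu^2}d\psi,\qquad
\cZ_K(d\xi)=Z_0^{-1}e^{-\frac12\xi\cdot a(K)\xi}F(\xi)\,d\xi .
\]
From now on $\psi=O^T\xi$. For the $f$ of Lemma \ref{site}, equation \eqref{gap} shows that $\cZ_K$ is proportional to the Gibbs law of $\xi=\phi/\sqrt v$. Since $F\le e^{CN-c|\xi|^4/N}$, the region $|\xi|^2>s_0N$ has weight at most $e^{-N}$ for large $s_0$, for every kernel bounded below by $-1$. We discard this region.

Let $\cT_\delta$ be the set of $\psi$ for which $\tau_\psi$ is within $\delta$ of $\rho/a$ in the bounded Lipschitz distance. We write $o_\delta(1)$ for a quantity that vanishes as $N\to\infty$ and then $\delta\to0$.

\emph{(a) Haar averages.} Let $j$ be fixed, let $\psi^1,\dots,\psi^j$ have Gram matrix $N\Gamma$, and let $0\le\Phi\le C$. Uniformly in these data,
\begin{equation}\label{haar}
\E\prod_i\Phi\big((O\psi^1)_i,\dots,(O\psi^j)_i\big)\le e^{o(N)}\big(\E\Phi(G_\Gamma)\big)^{N-j-1},\qquad G_\Gamma\sim\mathcal N(0,\Gamma).
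\end{equation}
Indeed, a $p\times j$ block $W$ of $O$, with $j\le p\le N-j$, has density proportional to $\det(1-W^TW)^{(N-p-j-1)/2}$ on $\{W^TW\le1\}$ \cite{Eaton}. For $p=N-j-1$, the block of $\sqrt NO$ is thus uniform on $\{W^TW\le N\}$. On this set the standard Gaussian density is at least $(2\pi e)^{-Nj/2}$. The set has volume at least $(2\pi e)^{Nj/2}e^{-o(N)}$, since it contains w.h.p.\ a Gaussian matrix with entries of any fixed variance below $1$. So the density of the block is at most $e^{o(N)}$ times the Gaussian one, which gives \eqref{haar}.

The bound also holds, with exponent $N-3$, for one vector uniform on a sphere of $\mathbf 1^\perp$. Its first $N-3$ coordinates are uniform on an ellipsoid, which is contained in the corresponding ball and has relative volume $\sqrt{3/N}$.

\emph{(b) One replica.} For $\theta>0$, Chernoff's bound gives
\begin{equation}\label{ball}
\omega(|\psi|^2\le sN)\le\exp\frac N2\Big[\theta s-\int\ln(1+\theta/a)\,d\rho+o(1)\Big].
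\end{equation}
Letting $\theta\to0$, every such ball has mass at most $e^{o(N)}$. The same holds for the factor of $\omega$ formed by the modes in an interval, normalized by the corresponding part of $Z_0$. Conversely, $\omega$ dominates $\exp(-\frac N2[\int\ln(1+\theta/a)d\rho+o(1)])$ times the Gaussian law with variances $1/(a+\theta)$. Letting $\theta\to0$ gives $\omega(\cT_\delta)\ge e^{-o(N)}$. Finally, for some $c=c(\delta)>0$,
\begin{equation}\label{atyp}
\omega\big(\psi\notin\cT_\delta,\ \big||\psi|^2/N-1\big|\le\delta/8\big)\le e^{-cN}.
\end{equation}
To see this, choose $\eta$ with $\int_0^\eta d\rho/a\le\delta/8$. The factor of the modes $x>\eta$ is $e^{o(N)}$ times a Gaussian law with bounded variances. Under it, the restriction of $\tau_\psi$ to $(\eta,L]$ is within $\delta/8$ of its limit outside an exponentially rare event. The norm constraint then gives $\tau_\psi([0,\eta])\le3\delta/8$, hence $\psi\in\cT_\delta$. The other factor contributes at most $e^{o(N)}$.

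\emph{(c) Two replicas.} Define
\[
\Lambda(\theta)=\int\big(\sqrt{1+\theta^2/a^2}-1\big)d\rho,\qquad J(t)=\sup_\theta\,(\theta t-\Lambda(\theta)).
\]
The function $J$ is even, convex and continuous on $[-1,1]$. Put $\ell=\sqrt{a^2+\theta^2}-a+\eta$ with $\eta>0$. On $\cT_\delta$ we have $\sum_\mu\ell(x_\mu)\psi_\mu^2=N(\Lambda(\theta)+\eta+o_\delta(1))$. Use this to replace $a$ by $a+\ell$ in both replicas, and integrate over the whole space. Since $(a+\ell)^2-\theta^2\ge a^2+\eta^2$ and $\eta$ is arbitrary,
\begin{equation}\label{chernoff}
\iint_{\cT_\delta^2}e^{\theta\psi\cdot\psi'}d\omega\,d\omega\le e^{N(\Lambda(\theta)+o_\delta(1))}.
\end{equation}
Let $\hat f_j$ be the coefficients of $f$ in the orthonormal Hermite basis. For standard normals $G,G'$ with correlation $t$, put $\Xi(t)=\E f(G)f(G')=1+\sum_{j\ge3}\hat f_j^2t^j$. Cutting the range of the overlap into short intervals, we deduce from \eqref{haar} and \eqref{chernoff} that, for $0\le t_0\le1$,
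\begin{equation}\label{pair}
\E\,\cZ_K^{\otimes2}\big(\psi,\psi'\in\cT_\delta,\ |\psi\cdot\psi'|\ge t_0N\big)\le\exp N\Big(\max_{t_0\le|t|\le1}[\ln\Xi(t)-J(t)]+o_\delta(1)\Big).
\end{equation}

The running coupling enters through the next lemma.

\begin{lemma}\label{J}
With $\beta=8/(27w_*^2)$ and $B=\int d\rho/a^2$, we have $J(t)\ge\beta t^4$ and $J(t)\ge t^2/(2B)$.
\end{lemma}

\begin{proof}
Since $1/a$ decreases and $\rho$ has no atoms, $\int_Ed\rho/a\le w_*^{1/2}\rho(E)^{1/4}$ for every Borel set $E$. For a function $|h|\le1$, H\"older's inequality then gives
\[
\Big|\int\frac ha\,d\rho\Big|^4\le w_*^2\Big(\int_0^1\rho(|h|>s)^{1/4}ds\Big)^4\le w_*^2\Big(\int_0^1(2s)^{-1/3}ds\Big)^3\int h^2d\rho=\frac1{2\beta}\int h^2d\rho .
\]
Also $\sqrt{1+z^2}-1=\max_{|h|\le1}(zh+\sqrt{1-h^2}-1)\le\max_{|h|\le1}(zh-h^2/2)$. Hence $\Lambda(\theta)\le\sup_t(\theta t-\beta t^4)$, and the first bound follows by duality. The second follows from $\Lambda(\theta)\le B\theta^2/2$.
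\end{proof}

\begin{lemma}\label{lower}
Let $f$ be admissible, with $\ln\Xi\le J$ on $[-1,1]$. Let $T_\delta$ be the set of $\xi$ with $\big||\xi|^2/N-1\big|\le\delta$ and $|e\cdot\xi|\le\delta\sqrt N$. For every $\delta>0$, both $\cZ_K(T_\delta)$ and $\cZ_{K_e}(T_\delta)$ are w.h.p.\ at least $e^{-o(N)}$.
\end{lemma}

\begin{proof}
Take $\delta''\ll\delta'<\delta$ and put $Y=\cZ_K(\xi\in T_{\delta'},\,\psi\in\cT_{\delta'})$. Under $(f\gamma)^{\otimes N}$, the set $T_{\delta''}\cap\{\sum_i\xi_i^4\le CN\}$ has probability at least $1/2$. So on some sphere, the average of $F$ times the indicator of this set is at least $1/2$. A dilation by $1+O(\delta'')$ maps the set into $T_{\delta'}$ and changes $\ln F$ on it by $O(\delta''N)$. Therefore $\E Y\ge e^{-C\delta''N}\omega(\cT_{\delta''})$. As $\delta''$ is arbitrary, $\E Y\ge e^{-o(N)}$.

By \eqref{pair}, $\E Y^2\le e^{No_{\delta'}(1)}$. The Paley--Zygmund inequality shows that $Y\ge e^{-o(N)}$ with probability at least $e^{-No_{\delta'}(1)}$. Clearly $\cZ_K(T_\delta)\ge Y$. On $\cT_{\delta'}$ we have $(u\cdot\xi)^2=\psi_1^2=No_{\delta'}(1)$, so \eqref{couple} also gives $\cZ_{K_e}(T_\delta)\ge e^{-No_{\delta'}(1)}Y$.

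The logarithms of $\cZ_K(T_\delta)$ and $\cZ_{K_e}(T_\delta)$ are $CN$-Lipschitz functions on $SO(N)$ and $SO(N-1)$ respectively. They deviate from their means by $Nz$ with probability at most $2e^{-cNz^2}$ \cite{Meckes}. Letting $\delta'\to0$, the means are at least $-o(N)$, and the lemma follows.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{count}]
Here $f$ is even, so $\ln\Xi(t)\le\chi^2t^4$. If $\bar\epsilon w_*\le2$, then $\chi^2\le1/(6w_*^2)<\beta$, and Lemma \ref{lower} applies. By \eqref{haar}, $\E F(O\psi)\le e^{o(N)}\Upsilon(0,|\psi|^2/N)^{N-2}$. Lemma \ref{site}(iv), \eqref{ball} and \eqref{atyp} then give
\begin{equation}\label{first}
\E\cZ_K(\R^N)\le e^{o(N)},\qquad \E\cZ_K(\psi\notin\cT_\delta)\le e^{-cN}.
\end{equation}
Fix $t_0>0$ and choose $\delta$ so that the exponent in \eqref{pair} is negative. Markov's inequality gives, w.h.p.,
\begin{equation}\label{overlap}
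\cZ_K^{\otimes2}(|\xi\cdot\xi'|\ge t_0N)\le e^{-c(t_0)N},\qquad c(t_0)>0.
\end{equation}
After division by $\cZ_K(\R^N)^2\ge e^{-o(N)}$, this shows that $R\to0$ in probability. By \eqref{six}, $R^2$ is uniformly integrable.
\end{proof}

\subsubsection{The critical dimension}

To measure the non-Gaussianity of all retained modes jointly, let $\mathsf H_k$ be the differential entropy of $\Pi_k\phi$ in the range of $\Pi_k$, given $O$. Define
\[
\Delta_N(k)=\frac1{n(k)}\Big[\frac12\int_0^{k^2}\ln\frac{2\pi e}{x+m^2}\,\rho(dx)-\frac{\E\mathsf H_k}N\Big].
\]
This is the entropy deficit per retained mode, relative to the free field with the propagator of Theorem \ref{flow}(i). We write $\Delta(k)$ for either its lower or its upper limit in $N$.

\begin{theorem}\label{dim}
Consider the noise kernel under \eqref{ass}, with $\rho$ of dimension $D>2$. There are positive constants $g_0,c_1,c_2$, depending only on $\rho$, with the following properties.

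(a) Let $D\ge8/3$ and $g\le g_0$. The theory is symmetric for $r\ge r_c$ and broken for $r<r_c$. At $r=r_c$, as $k\to0$,
\[
\boxed{\Delta(k)\asymp k^{3D-8},}
\]
with constants depending on $g$ and $\rho$. If $D>8/3$, then more precisely $\Delta(k)=(1+o(1))\,\kappa^2w(k)^2/48$. If $D<4$, then $m^{-2}\asymp(r-r_c)^{-2/(D-2)}$ as $r\downarrow r_c$.

(b) Let $D<8/3$. For every $g>0$, the theory is broken on a neighbourhood of $r_c$. For $g\le g_0$ and $r\ge r_c$, it is broken if $m\le c_1g^{2/(8-3D)}$ and symmetric if $m\ge c_2g^{2/(8-3D)}$.
\end{theorem}

\begin{proof}
For $m\le1$ and $k^2\le L$, a dyadic decomposition gives $v\asymp1$ and $q(k)\asymp k^D/(k^2+m^2)$. Hence
\[
w(k)\asymp\frac{k^{3D/2}}{(k^2+m^2)^2}.
\]
By \eqref{w}, both $\epsilon$ and $\epsilon w_*$ are nonincreasing in $m$.

If $D\ge8/3$, then $w_*<\infty$ at $m=0$, and Theorem \ref{count} gives the phase diagram for small $g$. If $D<8/3$, then $w_*\asymp m^{-(8-3D)/2}$ for $m\le1$, while $\kappa$ has a nonzero limit as $m\to0$. Theorem \ref{count} and Lemma \ref{site}(iii) give (b).

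For $D<4$ we have $r-r_c\asymp m^2+(v_c-v)$ and $v_c-v=m^2\int\rho(dx)/(x(x+m^2))\asymp m^{D-2}$. The estimates on $\Delta$ are proved in the Appendix.
\end{proof}

For MP noise at weak coupling, the deficit per mode thus vanishes linearly in $k$. The interaction still acts on the mass through the single collective variable $|\phi|^2/N$. The resulting law $m^{-2}\asymp(r-r_c)^{-2}$ is that of the spherical model \cite{BK}. At the three-dimensional Wilson--Fisher point the corresponding exponent is about $1.24$.

\subsection{The non-symmetric phase: a hidden pattern}

\begin{theorem}\label{pattern}
Assume \eqref{ass}, with $\rho$ of dimension $D\ge8/3$. For $g$ small enough, depending on $\rho$, the following hold.

(a) Let $D\le4$ and $r=r_c$. There are $\eta,\delta>0$ such that, for any symmetric kernels $K'$ with $\|K'-K_e\|_{\rm op}\le\eta$, we have $|e\cdot\phi|\ge\delta\sqrt N$ w.h.p. In particular the theory is broken.

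(b) Let $D>4$. The theory with kernel $K_e$ is symmetric for every $r\ge r_c$.
\end{theorem}

Adding a constant to $K_e$ in (a) shows that the pattern breaks the symmetry on an interval of bare masses where noise does not. One may also conjugate $K_e$ by a Haar rotation of the span of the modes $x_\mu\le\eta$. The eigenvalues are then those of the noise, all eigenvectors have vanishing overlap with $e$, and the field still magnetizes along $e$. The mechanism is a negative effective quartic term induced by fluctuations, as in Brazovskii's argument \cite{Braz}.

\begin{proof}[Proof of (a)]
Write $\nu=\nu_{v_c}$. For small $M$, let $\nu^M$ be the tilt of $\nu$ by the exponential of a quadratic polynomial that has mean $M$ and second moment $v_c$. It exists and depends smoothly on $M$ by the inverse function theorem. Put $z=M/\sqrt{v_c}$ and $v_M=v_c-M^2$, and define $m_M$ by $v_M=\int\rho(dx)/(x+m_M^2)$. Standardizing $\nu^M$ gives an admissible density $f_M$.

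We first check the hypothesis of Lemma \ref{lower} for $(f_M,m_M)$. The skewness of $\nu^M$ is $\kappa z+o(z)$, and $\int(f_M-1)^2d\gamma\to\chi^2$ as $M\to0$. Since $\kappa^2/6\le4\chi^2$, for small $M$,
\[
\Xi_M(t)-1\le5\chi^2z^2|t|^3+2\chi^2t^4\le5\chi^2(z^4t^2+t^4).
\]
From $n(k)\le Ck^{8/3}$ we get $M^2\le Cm_M^{2/3}$, $B\le Cm_M^{-4/3}$ and $w_*\le C$. Thus $Bz^4\le C$, and Lemma \ref{J} gives $J_M(t)\ge c(z^4t^2+t^4)$ with $c$ depending only on $\rho$. The hypothesis therefore holds for small $g$.

Substitute $\phi=M\mathbf 1+\sqrt{v_M}\,\xi$ with $\xi\in T_\delta$, and use $K_e\mathbf 1=0$. The function $U+\ln(d\nu^M/dy)$ is a quadratic polynomial, so its empirical mean on $T_\delta$ is fixed up to $O(\delta)$. Lemma \ref{lower}, followed by $\delta\to0$, gives $Z\ge e^{N(\mathcal F(M)-o(1))}$ w.h.p., where
\[
\mathcal F(M)=\mathsf H(\nu^M)-\int U\,d\nu^M+I(v_M),\qquad I(v)=\frac12\Big[vm^2-1-\int\ln\big(v(x+m^2)\big)d\rho\Big].
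\]
Here $\mathsf H$ is the differential entropy, and $m=m(v)$ solves the first equation in \eqref{gap}. For $M=0$, the same substitution gives exactly $e^{-S}d\phi=e^{N\mathcal F(0)}\cZ_{K_e}(d\xi)$.

We now expand $\mathcal F$. We have $I'(v)=\frac12(m^2-1/v)$. Since $D\le4$, the integral $\int\rho(dx)/x^2$ diverges, and so $m(v)^2=o(v_c-v)$. As $\nu^M$ and $\nu$ have the same second moment,
\[
\mathcal F(M)-\mathcal F(0)=-D_{\rm KL}(\nu^M\|\nu)-\tfrac12\ln(1-z^2)+o(z^4).
\]
The relative entropy is the Legendre transform, at $(z,0)$, of
\[
\ln\E e^{hX+l(X^2-1)}=\frac{h^2}2+\frac{\kappa h^4}{24}+\frac{2+\kappa}2(l^2+h^2l)+O\big((h^2+|l|)^3\big).
\]
The optimal $l$ is $-h^2/2+O(h^4)$. This gives $D_{\rm KL}=z^2/2+(\frac14+\frac\kappa{12})z^4+O(z^6)$, hence
\[
\mathcal F(M)-\mathcal F(0)=\frac{|\kappa|}{12}z^4+o(z^4).
\]
Fix a small $M$ for which this is positive.

It remains to bound the weight of unmagnetized configurations. For fixed $\xi$ with $|\xi|^2\le s_0N$, the event $|u\cdot\xi|\le\delta\sqrt N$ is independent of $K_e$ and has probability at least $1/2$ for large $N$. So \eqref{couple} and \eqref{first} give, in the variables with $M=0$,
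\[
\E\cZ_{K_e}(|e\cdot\xi|\le\delta\sqrt N)\le e^{N(C\delta+o(1))}.
\]
For small $\delta$, this is exponentially smaller than $e^{N(\mathcal F(M)-\mathcal F(0))}$. Replacing $K_e$ by $K'$ changes the action by $O(\eta N)$ on the relevant ball, so the comparison persists for small $\eta$. Finally, $\langle R^2\rangle\ge N^{-2}\langle(e\cdot\phi)^2\rangle^2$.
\end{proof}

\begin{proof}[Proof of (b)]
Now $\int\rho(dx)/x^2<\infty$. Take $g$ so small that $4\epsilon B\le1$ and $\bar\epsilon w_*\le2$ for all $m\ge0$. Write $\xi=t\mathbf 1+\xi_\perp$, with $|\xi_\perp|^2=sN$, and put $d=s-1$. Apply \eqref{haar} in $\mathbf 1^\perp$. Apply also \eqref{ball} to the modes $\mu\ge2$, with $\theta=(1-s)/B$ if $s<1$, using $\ln(1+y)\ge y-y^2/2$. The exponential rate of $\E\cZ_{K_e}$ near $(t,s)$ is then at most
\begin{equation}\label{rate}
\ln\Upsilon(t,s)-\frac{(1-s)_+^2}{4B}\le\ln\Upsilon(t,s)-\epsilon(1-s)_+^2 .
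\end{equation}
We claim that the right side is negative for $t\ne0$. For $s\ge1$ this is Lemma \ref{site}(iv). For $|t|\ge4$, Lemma \ref{site}(ii) gives $\Upsilon\le\frac12e^{\epsilon/4}(1+e^{-7\epsilon})$, which is less than $1$ for $\epsilon\le1$.

Let finally $|t|\le4$ and $s\le1$. The function $f-1+\epsilon H_4/24$ is even and orthogonal to $1$ and $y^2$. Its contribution to $\Upsilon$ is therefore an analytic function of $(t^2,d)$ near the origin that vanishes there with its gradient. By Lemma \ref{site}(iii), this contribution is $O(\epsilon^2)$, both on a complex neighbourhood of the origin and on the whole real region considered. Hence, for small $\epsilon$,
\[
\Upsilon-1=-\frac\epsilon{24}(t^4+6dt^2+3d^2)+O\big(\epsilon^2(t^4+d^2)\big)\le\epsilon\Big(d^2-\frac{t^4}{50}\Big),
\]
where we used $6dt^2\ge-t^4/2-18d^2$. This proves the claim.

By compactness and Lemma \ref{lower}, $e\cdot\xi=o(\sqrt N)$ in probability. Also $u\cdot\xi=o(\sqrt N)$, since $u$ is independent of $K_e$. On such configurations, \eqref{couple} compares $\cZ_{K_e}$ with $\cZ_K$ up to a factor $e^{o(N)}$. Thus \eqref{overlap} and Lemma \ref{lower} give $R\to0$ in probability, and \eqref{six} concludes.
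\end{proof}

\subsection{Sample covariance matrices and the detection threshold}

Let $\mathcal C$ be the sample covariance of $P$ independent centered Gaussian vectors in $\R^N$, with $N/P\to\alpha\in(0,1)$. The population covariance has Haar eigenvectors. Its eigenvalues lie in a fixed finite subset of $(0,\infty)$, and their empirical law converges to a law $\pi$ charging every point of this set. Pure noise is the case where $\pi$ is a point mass. We measure momenta in units of the largest eigenvalue:
\begin{equation}\label{units}
K=\lambda_{\max}(\mathcal C)\,\mathcal C^{-1}-1 .
\end{equation}
Let $t$ have law $\pi$. For $y>\max\operatorname{supp}\pi$ put $s_y=t/(y-t)$, and let $y_+$ be the unique solution of $\alpha\E s_y^2=1$.

\begin{theorem}\label{wishart}
Let $0<g\le\alpha^{4/3}/25$. For every $\pi$ as above, the theory with kernel \eqref{units} is symmetric for $r\ge r_c(\pi)$ and broken for $r<r_c(\pi)$, where
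\[
\boxed{r_c(\pi)=\sigma(v_c),\qquad v_c^2=\frac1\alpha-\operatorname{Var}(s_{y_+}).}
\]
In particular $r_c(\pi)\ge\sigma(\alpha^{-1/2})$, with equality only for pure noise. For $\pi=(1-p)\delta_1+p\delta_{1+\theta}$ with $\theta>0$,
\[
\lim_{p\to0}r_c(\pi)=\sigma\Big(\frac1{\max(\theta,\sqrt\alpha)}\Big).
\]
\end{theorem}

\begin{proof}
The eigenvectors of $\mathcal C$ are Haar and independent of its eigenvalues, on which we condition. We use the following facts from \cite{SC,BaiS}. The spectrum converges to a law with a density. The smallest eigenvalue stays away from zero, and the largest converges to the upper edge $\lambda_+=z(y_+)$, where $z(y)=y(1+\alpha\E s_y)$. For $y\ge y_+$, the limiting average $T(z)$ of $\lambda/(z-\lambda)$ satisfies $T(z(y))=\E s_y$.

Hence \eqref{ass} holds with $v_c=T(\lambda_+)=\E s_{y_+}$. This is the stated value, because $\E s_{y_+}^2=1/\alpha$.

We next bound $w_*$ uniformly in $\pi$. Since $ys_y$ decreases in $y$, we have $z'(y)=1-\alpha\E s_y^2\ge1-y_+^2/y^2$. Thus $z(y)-\lambda_+\ge(y-y_+)^2/y$. Also $\lambda_+/y_+=1+\alpha v_c\le2$. Choosing $y$ with $z=z(y)=\lambda_+(1+k^2)$, we get
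\[
\alpha\big(T(\lambda_+)-T(z)\big)=\frac{\lambda_+}{y_+}-\frac zy\le\frac{\lambda_+}{y_+}\,\frac{y-y_+}y\le2^{3/2}k .
\]
Moreover $T(z)\le\int\rho(dx)/(x+k^2)$. Therefore $\int_0^{k^2}d\rho/x\le Ak$, with $A=2^{5/2}/\alpha$. Splitting the integral at $x=(n(k)/A)^{2/3}$ gives $vq(k)\le2A^{2/3}n(k)^{1/3}$ for all $m\ge0$. So $v^2w_*\le4A^{4/3}<41\alpha^{-4/3}$.

As $\epsilon\le g/\alpha\le1/25$, we obtain $\bar\epsilon w_*<2$, and Theorem \ref{count} gives the phase diagram. The variable $s_{y_+}$ is constant only if $\pi$ is a point mass, and $\sigma$ is strictly decreasing. This proves the comparison with noise.

For the two-point law, the equation for $y_+$ gives $y_+\to1+\max(\theta,\sqrt\alpha)$ as $p\to0$. By the Cauchy--Schwarz inequality, the atom at $1+\theta$ contributes at most $\sqrt{p/\alpha}$ to $\E s_{y_+}$. Hence $v_c\to1/\max(\theta,\sqrt\alpha)$.
\end{proof}

\section{Concluding remarks and open issues}\label{sec4}

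For the site-local theory with Haar eigenvectors, under \eqref{ass} and with $N\to\infty$ taken first, the picture is as follows.
\begin{enumerate}
\item In the symmetric phase, the flow of the one-site law is \eqref{OU}, at every coupling.
\item At the massless point, the running coupling scales as $k^{(3D-8)/2}$. It is irrelevant for weakly coupled MP noise, so the dimensions derived from a momentum-conserving vertex do not describe this coupling.
\item At weak coupling and at the massless point, the noise is symmetric and the binary pattern is broken exactly when $8/3\le D\le4$. Below this window noise alone produces order, and above it the pattern produces none. MP noise lies inside, which justifies the symmetry-breaking criterion of \cite{LST} in this setting.
\item Every extensive-rank signal covered by Theorem \ref{wishart} moves the phase boundary. The displacement survives at vanishing relative rank exactly above the BBP threshold $\theta=\sqrt\alpha$.
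\end{enumerate}

These results concern the equilibrium measure. They give no efficient algorithm for finding the pattern, and we do not claim that symmetry breaking outperforms classical tests in the setting of Theorem \ref{wishart}.

Several questions remain. The constants $2$ and $28$ in Theorem \ref{count} do not match, so for $D<8/3$ the transition is located only up to a constant factor in the mass. We have not described the structure of the broken phase, nor the momentum-conserving model itself. Non-Gaussian samples, whose eigenvectors are not exactly Haar, would require a further universality argument.

\appendix
\section{Derivation of the entropy deficit}

We prove the estimates on $\Delta$ in Theorem \ref{dim}(a). We use the notation of the moment estimates, with $m=0$ and $\chi^2<\beta$. Fix $k$ and write $q=q(k)$. Split $\psi=(\psi_<,\psi_>)$ and $\omega=\omega_<\otimes\omega_>$ at $k^2$. Let $e^{N\mathcal L}$ be the Gibbs density of $\psi_<$ with respect to $\omega_<$. By Theorem \ref{flow}(i) and \eqref{six},
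\[
n(k)\Delta_N(k)=\E\langle\mathcal L\rangle+o(1).
\]
The Lebesgue density of $\psi_<$ is at most $e^{CN}$. It is smaller than $e^{-Nz}$ times the standard Gaussian density with Gibbs probability at most $e^{-Nz}$. With \eqref{six}, this makes $\mathcal L$ uniformly integrable, so bounds in probability suffice.

Let $h$ be bounded and continuous, and put $\mathcal H=\sum_ih((\Pi_k\xi)_i/\sqrt q)$. By Theorem \ref{flow}(ii), $\mathcal H/N\to\E h(X_q)$.

\emph{Lower bound.} The Gibbs probability of $\{\psi\in\cT_\delta,\ N\mathcal L\le\mathcal H-Nz\}$ is at most $e^{-Nz}\int e^{\mathcal H}d\omega_<$, the integral being over $|\psi_<|^2/N=q+o_\delta(1)$. By \eqref{haar} and \eqref{ball}, in probability,
\begin{equation}\label{L1}
\mathcal L\ge\E h(X_q)-\ln\E e^{h(G)}-o(1).
\end{equation}

\emph{Upper bound.} Let $p(\psi_<)=\cZ_K(\R^N)^{-1}\int1_{\cT_\delta}F(O\psi)\,d\omega_>$. The event $e^{N\mathcal L}>2p$ has Gibbs probability at most twice that of $\cT_\delta^c$, which tends to zero. By Markov's inequality, the Gibbs probability of $\{\psi\in\cT_\delta,\ p\ge e^{\mathcal H+Nz}\}$ is at most $e^{-Nz}\int p^2e^{-\mathcal H}d\omega_<$.

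Bound the denominator of $p$ by Lemma \ref{lower}. For the numerator, use \eqref{haar} with $j=3$, together with \eqref{chernoff} restricted to the high modes. The restriction can only decrease $\Lambda$. We obtain
\begin{equation}\label{L2}
\mathcal L\le\E h(X_q)+\max_{|t|\le1-q}\big[\ln\Xi_h(t)-J(t)\big]+o(1),
\end{equation}
where
\[
\Xi_h(t)=\E\big[f(\sqrt qG+G_1)f(\sqrt qG+G_2)e^{-h(G)}\big].
\]
Here $(G_1,G_2)$ is a centered Gaussian pair independent of $G$, with variances $1-q$ and covariance $t$.

Let $f_s$ be the density of $X_s$ with respect to $\gamma$, so that $\|f_s-1\|_2^2=\Xi(s)-1$. Denote the two factors of $f$ above by $f^1,f^2$, and write $f^1f^2=(f^1+f^2-1)+(f^1-1)(f^2-1)$. Up to a sign, $G_1$ and $G_2$ share a Gaussian component of variance $|t|$. Conditioning on it and on $G$, the Cauchy--Schwarz inequality gives
\[
\Xi_h(t)\le\int(2f_q-1)e^{-h}d\gamma+e^{\|h\|_\infty}\big(\Xi(q+|t|)-1\big).
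\]

\emph{Expansion.} In $L^2(\gamma)$ we have $f_q=1+q^2\kappa H_4/24+O(q^3)$. Put $\lambda=\kappa^2/24$. Choose $h=q^2h_0$, where $h_0$ is bounded, continuous, centered, and within $\eta$ of $\kappa H_4/24$ in $L^2(\gamma)$. As $q\to0$, up to errors $q^4(O(\eta)+o(1))$,
\[
\E h(X_q)=\lambda q^4,\qquad \ln\E e^{h(G)}=\tfrac12\lambda q^4,\qquad \int(2f_q-1)e^{-h}d\gamma=1-\tfrac32\lambda q^4 .
\]
Up to the same errors, \eqref{L1} and \eqref{L2} give
\[
\tfrac12\lambda q^4\le n(k)\Delta(k)\le-\tfrac12\lambda q^4+\max_{|t|\le1-q}\Big[e^{\|h\|_\infty}\big(\Xi(q+|t|)-1\big)-J(t)\Big].
\]
Since $\Xi(s)-1\le\chi^2s^4$, $J(t)\ge\beta t^4$ and $\chi^2<\beta$, the bracket is negative for $|t|\ge Cq$ when $q$ is small. The maximum is therefore $O(q^4)$. Fixing a small $\eta$, we find $\Delta(k)\asymp q^4/n\asymp k^{3D-8}$.

If $D>8/3$, pick $s$ with $4/3<s<\min(2,D/2)$. Then $\Lambda(\theta)\le|\theta|^s\int a^{-s}d\rho$, and the integral is finite. Hence $J(t)/t^4\to\infty$ as $t\to0$. The maximum is thus attained at $|t|=o(q)$ and equals $(1+o(1))\lambda q^4$. Letting $\eta\to0$ gives $\Delta(k)=(1+o(1))\kappa^2w(k)^2/48$. \qed

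\begin{thebibliography}{99}
\bibitem{BB} S.~Bradde and W.~Bialek, \emph{PCA meets RG}, J.\ Stat.\ Phys.\ \textbf{167}, 462 (2017).
\bibitem{LST} V.~Lahoche, D.~Ousmane Samary and M.~Tamaazousti, \emph{Field theoretical approach for signal detection in nearly continuous positive spectra I: Matricial data}, arXiv:2011.02376.
\bibitem{LST2} V.~Lahoche, D.~Ousmane Samary and M.~Tamaazousti, \emph{Signal detection in nearly continuous spectra and symmetry breaking}, arXiv:2011.05447.
\bibitem{FLS} R.~Finotello, V.~Lahoche and D.~Ousmane Samary, arXiv:2507.01064.
\bibitem{DFT} R.~Finotello, V.~Lahoche, D.~Ousmane Samary and P.~Radpay, \emph{Data field theory}, arXiv:2607.27236.
\bibitem{BBP} J.~Baik, G.~Ben Arous and S.~P\'ech\'e, Ann.\ Probab.\ \textbf{33}, 1643 (2005).
\bibitem{MPR} E.~Marinari, G.~Parisi and F.~Ritort, J.\ Phys.\ A \textbf{27}, 7647 (1994).
\bibitem{OW} M.~Opper and O.~Winther, Phys.\ Rev.\ E \textbf{64}, 056131 (2001).
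\bibitem{CDL} R.~Cherrier, D.~S.~Dean and A.~Lef\`evre, \emph{The role of the interaction matrix in mean-field spin glass models}, arXiv:cond-mat/0211695.
\bibitem{AH} A.~Al-Hiyasat, \emph{Critical properties and glass transitions in randomly coupled fields}, arXiv:2608.26279.
\bibitem{BS} B.~B.~Bhattacharya and S.~Sen, J.\ Stat.\ Phys.\ \textbf{162}, 63 (2016).
\bibitem{FW} Z.~Fan and Y.~Wu, \emph{The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings}, arXiv:2105.02797.
\bibitem{FMWW} Z.~Fan, T.~Misiakiewicz, L.~Wang and G.~G.~Wen, arXiv:2607.10102.
\bibitem{OAI} OpenAI, \emph{All-temperature pressure for orthogonally invariant Ising spin glasses}, preprint (2026), github.com/openai/math.
\bibitem{MZ} A.~Montanari and K.~Zhou, \emph{Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks}, arXiv:2206.06526.
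\bibitem{Gordon} Y.~Gordon, Israel J.\ Math.\ \textbf{50}, 265 (1985). For the form used here, see C.~Thrampoulidis, S.~Oymak and B.~Hassibi, \emph{Regularized linear regression: a precise analysis of the estimation error}, COLT (2015).
\bibitem{Meckes} E.~S.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019), Chap.~5.
\bibitem{Eaton} M.~L.~Eaton, \emph{Group Invariance Applications in Statistics} (IMS, 1989), Chap.~7.
\bibitem{BK} T.~H.~Berlin and M.~Kac, Phys.\ Rev.\ \textbf{86}, 821 (1952).
\bibitem{Braz} S.~A.~Brazovskii, Sov.\ Phys.\ JETP \textbf{41}, 85 (1975).
\bibitem{SC} J.~W.~Silverstein and S.-I.~Choi, J.\ Multivariate Anal.\ \textbf{54}, 295 (1995).
\bibitem{BaiS} Z.~D.~Bai and J.~W.~Silverstein, Ann.\ Probab.\ \textbf{26}, 316 (1998).
\end{thebibliography}

\end{document}
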